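# Adversarial Quantum Machine Learning: Exponential Overfitting at Bounded Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an adversary, the number of examples needed to train a quantum classifier is controlled by the 2-Rényi mutual information between the input and its embedding. Georgiou, Jose and Simeone extended this guarantee to $p$-Schatten attacks whose budget $\epsilon$ is of the order of the smallest eigenvalue $\Delta$ of the embedding, and suggested that the restriction is only technical. We show that it is essential. For $p=1$ and any fixed $\epsilon\in(0,1]$, we construct embeddings of dimension $d$, carrying at most three bits of mutual information, on which every minimizer of the adversarial training risk overfits. The excess risk is inverse-polynomial in the number of qubits for training sets of size up to $d^{1-\alpha}$, for any fixed $\alpha>0$. In a second family it is constant up to superpolynomial sizes. For $p=\infty$, we prove that $\epsilon=\Delta$ is a sharp threshold for dimension-free generalization. The proofs show that the positivity constraint on the perturbed state lets the adversarial loss decode a locally decodable code. For commuting embeddings, by contrast, the non-adversarial rate holds at every budget.

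## I. Introduction

*Motivation*: A quantum classifier predicts the class of an input $x$ by measuring a state $\rho(x)$. An attacker who perturbs this state can cause errors, and a standard defense is to minimize the worst-case loss on the training set [1]. It is then important to know how much data the defense requires. Since the Hilbert space dimension $d$ is exponential in the number of qubits, any polynomial dependence on $d$ is prohibitive.

For conventional training on $T$ examples, Banchi, Pereira and Pirandola [2] bounded the generalization error by $O(\sqrt{2^{I_2(X:Q)}/T})$, where $I_2(X:Q)$ is the 2-Rényi mutual information of the embedding. An embedding that retains little information therefore generalizes, however many qubits it uses. Georgiou, Jose and Simeone [3] obtained the same conclusion for adversarial training when the attack is small compared with the eigenvalues of $\rho(x)$. They left larger attacks as an open problem, and interpreted their experiments as evidence against a phase transition. This paper shows that the conclusion fails for larger attacks, by a factor exponential in the number of qubits.

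*Related Work*: Covering arguments in [4] remove the eigenvalue condition at the price of a term of order $\epsilon d^{2-1/p}/\sqrt T$. The lower bound in [4] says that, for noisy embeddings, the adversarial Rademacher complexity is at least the standard one. To our knowledge, no earlier result shows that a dependence on $d$ is necessary at bounded mutual information. Classical separations between robust and standard learning appear in [5]–[7].

Empirical risk minimization is known to fail for specially designed convex losses [8]–[10]. We borrow three ideas from that literature: a small linear term that selects a bad minimizer [8], a codeword that records the unseen inputs [9], and a device that makes the minimizer encode the training set [10]. In our setting the loss, the hypothesis class and the attack are all prescribed, and only the data can be chosen.

Locally decodable codes have been related to Banach space geometry and to slow convergence of empirical averages in [11], [12]. The encoding of parities in cycles and their spectra has been used for streaming lower bounds [13], [14]. We also use the simulation of circuits by greedy independent sets [15].

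*Main Contributions*: Let $n=\lceil\log_2 d\rceil$ be the number of qubits, and fix $\alpha\in(0,1)$.

- For $p=1$ and any fixed $\epsilon\in(0,1]$, we give problems with $I_2(X:Q)\le3$ on which, with high probability, every adversarially trained classifier has excess risk at least $n^{-O(1/\alpha)}$ for $T$ up to $d^{1-\alpha}$. Conventional training on the same problems has excess non-adversarial risk $O(1/\sqrt T)$.
- For $p=\infty$, we show that the condition $\epsilon\le\Delta$ of [3] cannot be relaxed by any constant factor. Across this threshold, the best coefficient of $1/\sqrt T$ jumps from $O(1)$ to at least $d^{1/2-\alpha}$, even when $I_2(X:Q)\le1$.
- In both settings, we show that a constant error can persist for superpolynomially many examples.
- For commuting embeddings, we prove a bound of the order in [2] for every $\epsilon$. The lower bounds thus depend on non-commutativity.

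## II. Problem Formulation

We adopt the model of [3].

### A. Quantum Classifiers and Adversarial Attacks

A pair $(x,c)$, with $x$ in a finite set and $c\in\{1,\dots,K\}$, is drawn from an unknown distribution $P$. A known embedding maps $x$ to a density matrix $\rho(x)$ on $\mathbb C^d$. Its 2-Rényi mutual information is
$$I_2(X:Q)=2\log_2{\rm Tr}\sqrt{\textstyle\sum_xP(x)\rho(x)^2}.$$
A classifier is a positive operator valued measure (POVM) $\Pi=\{\Pi_c\}_{c=1}^K$, and $\mathcal M$ is the set of all POVMs. The *adversarial loss* is
$$\ell_{p,\epsilon}(\Pi,\rho,c)=\max_{\lambda:\ \|\lambda-\rho\|_p\le\epsilon}\big(1-{\rm Tr}(\Pi_c\lambda)\big),\tag{1}$$
where $\lambda$ ranges over density matrices and $\|\cdot\|_p$ is the Schatten norm. The case $\epsilon=0$ is conventional classification.

### B. Generalization Error and Excess Risk

Let $L_{p,\epsilon}(\Pi)$ be the mean of (1) under $P$, and let $\widehat L_{p,\epsilon}(\Pi,\mathcal T)$ be its mean over a training set $\mathcal T$ of $T$ independent examples. The *adversarial generalization error* and the *uniform deviation* are
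$$\mathcal G_{p,\epsilon}(\Pi,\mathcal T)=L_{p,\epsilon}(\Pi)-\widehat L_{p,\epsilon}(\Pi,\mathcal T),\qquad \mathcal U_{p,\epsilon}(\mathcal M,\mathcal T)=\sup_{\Pi\in\mathcal M}|\mathcal G_{p,\epsilon}(\Pi,\mathcal T)|.$$
An *adversarially trained classifier* is any minimizer of $\widehat L_{p,\epsilon}(\cdot,\mathcal T)$ over $\mathcal M$. The *excess risk* of $\Pi$ is $L_{p,\epsilon}(\Pi)-\min_{\mathcal M}L_{p,\epsilon}$. For an adversarially trained classifier it is at most $2\,\mathcal U_{p,\epsilon}(\mathcal M,\mathcal T)$.

## III. Preliminaries

We first recall the known upper bounds, which are used only for comparison. We then introduce the codes on which the lower bounds rest.

**Theorem 1** ([2], [3]). *Let $\mathcal B=2\sqrt{2^{I_2(X:Q)}K/T}+\sqrt{2\log(2/\delta)/T}$. With probability at least $1-\delta$, the uniform deviation at $\epsilon=0$ is at most $\mathcal B$. If the classes are equiprobable and $\rho(x)\ge\Delta I$ for all $x$, then with probability at least $1-\delta$,*
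$$\mathcal U_{p,\epsilon}(\mathcal M,\mathcal T)\le\mathcal B+\begin{cases}2\epsilon\sqrt{K/T},&p=1,\ \epsilon\le2\Delta,\\ 2d\epsilon\sqrt{K/T},&p=\infty,\ \epsilon\le\Delta.\end{cases}$$

The following is a version of the usual normal form of a locally decodable code [16]. We write $[k]=\{1,\dots,k\}$.

**Definition 1.** A *$(k,N,q,\mu)$-code*, with $\mu>0$, is a map $C:\{0,1\}^k\to\{0,1\}^N$ with the following property. For each $j\in[k]$ there is a family $\mathcal E_j$ of at least $\mu N$ disjoint subsets of $[N]$, each of size between $2$ and $q$, such that
$$\textstyle\bigoplus_{i\in E}C(z)_i=z_j\qquad\text{for all }E\in\mathcal E_j\text{ and all }z.$$

Such a map is injective, so $k\le N$. The *encoder size* is the size of a Boolean circuit of fan-in two that computes $C$. The next lemma restates known constructions, namely Reed–Muller codes and the codes of Ball, Podolskii and Prior [17].

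**Lemma 1.** *There are codes with arbitrarily large $k$ and either of the following sets of parameters.*

*(a) For any fixed $\alpha\in(0,1)$: $k\ge N^{1-\alpha}$, $q\le(4\log_2N)^{1/\alpha}$, $\mu=1/q$, and encoder size $N\,{\rm polylog}\,N$.*

*(b) $q=4$, $\mu=1/60$, $\log\log N=O((\log\log k)^3)$, and encoder size $O(N^2)$.*

## IV. Lower Bounds for Adversarially Trained Quantum Classifiers

### A. Key Technical Challenge

To overfit, a classifier must behave differently on seen and unseen inputs. When $I_2(X:Q)$ is bounded, Theorem 1 prevents the linear quantity ${\rm Tr}(\Pi_c\rho(x))$ from doing so. If the constraint $\lambda\ge0$ were dropped from (1), the attack would add a term that depends only on $\Pi_c$, which does not help either. Any overfitting must therefore come from positivity.

Positivity concerns the spectrum of the perturbed state. When the state and the measurement do not commute, this spectrum depends on products of many entries of the measurement. The next lemma arranges for these products to be the parities in Definition 1. Throughout, $\mathsf X,\mathsf Y,\mathsf Z$ are the Pauli matrices, a *reflection* is a traceless Hermitian unitary, and
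$$\kappa=\cos(\pi/q),\qquad\text{so that}\qquad 0\le\kappa\le1-2/q^2.$$

**Lemma 2.** *Given a $(k,N,q,\mu)$-code, define the reflections*
$$H_z=\textstyle\sum_{i=1}^N(-1)^{C(z)_i}|i\rangle\langle i|\otimes\mathsf X$$
*on $\mathcal K=\mathbb C^N\otimes\mathbb C^2$. There are reflections $S_1,\dots,S_k$, independent of $z$, such that $A_{j,z}=(S_jH_z+H_zS_j)/2$ is traceless and the following hold.*

*(a) If $z_j=0$, then $A_{j,z}\ge-\kappa I$.*

*(b) If $z_j=1$, there are at least $\mu N$ orthonormal vectors $u$ with $S_ju=u$ and $H_zu=-u$.*

The overlap ${\rm Tr}(S_jH_z)$ reveals nothing about $z$, but the spectrum of $A_{j,z}$ reveals $z_j$. Because there are many disjoint decoding sets, the effect occupies a fraction of order $\mu$ of the space. It is therefore visible on highly mixed states, which carry little information.

### B. Main Results

We begin with the threshold for $p=\infty$. The proof covers every $p\ge2$.

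**Theorem 2.** *Fix constants $0\le\Delta_0<\epsilon_0\le1$. There is $c_0>0$, depending only on them, with the following property. Every $(k,N,q,\mu)$-code yields a problem with two equiprobable classes in dimension $d=4N$ such that*
$$I_2(X:Q)\le1,\qquad\rho(x)\ge(\Delta_0/d)\,I\quad\text{for all }x,$$
*and such that, for every training set of size $T\le k/2$, some projective measurement $\Pi$ satisfies*
$$\mathcal G_{p,\epsilon}(\Pi,\mathcal T)\ge c_0\,\mu/q^4\qquad\text{for all }p\in[2,\infty],\ \epsilon=\epsilon_0d^{1/p-1}.$$
*The non-adversarial generalization error of $\Pi$ is zero.*

For $p=\infty$ and $\Delta_0>0$, the ratio $\epsilon/\Delta=\epsilon_0/\Delta_0$ can be any constant larger than one. On the same embedding, Theorem 1 gives a uniform deviation of $O(1/\sqrt T)$ for all $\epsilon\le\Delta$.

Theorem 2 rules out uniform bounds, but it leaves open whether training actually returns a bad classifier. Our main result shows that it can be forced to.

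**Theorem 3.** *Fix $\epsilon\in(0,1]$. There is $c_1>0$, depending only on $\epsilon$, with the following property. Every $(k,N,q,\mu)$-code of encoder size $s$ yields a problem with three equiprobable classes, dimension $4N\le d=O(s+N)$, and $I_2(X:Q)\le3$, for which the following holds. For each $T\le k/2$, with probability at least $1-26e^{-c_1T}$, every minimizer $\widehat\Pi$ of $\widehat L_{1,\epsilon}(\cdot,\mathcal T)$ over $\mathcal M$ satisfies*
$$L_{1,\epsilon}(\widehat\Pi)-\min_{\Pi\in\mathcal M}L_{1,\epsilon}(\Pi)\ge c_1\,\mu/q^4.$$

In the construction, a bounded number of frequent inputs make the minimizer run the encoder on the indicator vector of the unseen inputs. By Lemma 2, the resulting classifier is vulnerable on precisely those inputs.

Substituting Lemma 1(a), with $\alpha/2$ in place of $\alpha$, and Lemma 1(b) gives the following.

**Corollary 1.** *Theorems 2 and 3 each hold, for infinitely many dimensions $d$, in both of the following regimes.*

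*(a) For any fixed $\alpha\in(0,1)$, the lower bound is $\Omega(n^{-10/\alpha})$ and applies to all $T\le d^{1-\alpha}$.*

*(b) The lower bound is a positive constant and applies to all $T\le\exp\exp(c_2(\log n)^{1/3})$, where $c_2>0$ is a constant.*

By (b), no function of $I_2(X:Q)$, $K$, $\epsilon$ and $T$ that vanishes as $T\to\infty$ can bound the excess risk of adversarial training for $p=1$. By (a), allowing a polynomial dependence on the number of qubits does not help: no bound of the form ${\rm poly}(n,2^{I_2(X:Q)})\,T^{-r}$ holds for any fixed $r>0$.

## V. Generalization Bounds for Commuting Embeddings

Suppose now that all states $\rho(x)$ are diagonal in one basis, and let $\mathcal M_{\rm diag}$ be the set of POVMs that are diagonal in that basis. In this case no eigenvalue condition is needed.

**Theorem 4.** *Let $p\in\{1,\infty\}$ and $\epsilon\ge0$. For a commuting embedding, the minima of $L_{p,\epsilon}$ and $\widehat L_{p,\epsilon}$ over $\mathcal M$ are attained in $\mathcal M_{\rm diag}$. With probability at least $1-\delta$,*
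$$\mathcal U_{p,\epsilon}(\mathcal M_{\rm diag},\mathcal T)\le6\sqrt{\frac{2^{I_2(X:Q)}K}{T}}+\sqrt{\frac{2\log(2/\delta)}{T}}.$$

Thus a commuting embedding always admits an adversarially trained classifier whose excess risk has the non-adversarial order. Theorem 3 shows that a general embedding need not admit one.

## VI. Examples and Final Remarks

For Reed–Muller codes, the states in Theorem 2 are simple to prepare. The index $j$ is a point of $\mathbb F_q^m$, and the decoding sets are the nontrivial orbits of $y\mapsto j+g(y-j)$, where $g$ generates $\mathbb F_q^\times$. With this cyclic ordering, $S_j$ has a circuit of size ${\rm poly}(n)$. The embedding (2) below is obtained by applying one rotation $\exp(i\vartheta\,S_j\otimes\mathsf Y)$ to a maximally mixed register and a single polarized qubit.

An inverse-polynomial gap in the loss can also be a nearly complete gap in accuracy. In Appendix C, take $\Delta_0=0$, $q\ge3$ and $\epsilon_0\in[1/2,1]$. Unseen inputs have adversarial loss $\ell_0$, and by (4) seen inputs have loss at most $\ell_0-g_0$, where $g_0=\mu/(400q^4)$. The value $\ell_0$ is continuous in $\epsilon_0$, is at most $1/2$ at $\epsilon_0=1/2$, and is at least $5/8$ at $\epsilon_0=1$. Choose $\epsilon_0$ so that $\ell_0=1/2+g_0/2$, and predict the more likely outcome, which takes $O(g_0^{-2})$ shots. The robust accuracy is then one on the training set and at most $T/k$ on the population.

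Our results have three limitations. First, Theorem 3 concerns exact minimizers and uses a very small perturbation of one state, chosen by compactness. It is not a lower bound for other learning rules. Second, we do not determine the worst-case coefficient of $1/\sqrt T$, for which we prove $d^{1/2-\alpha}$ while the bound in [4] is of order $d$ in our regimes. Third, a constant error is obtained only for superpolynomial training sets.

The last point is tied to coding theory. A binary linear locally decodable code with constantly many queries and polynomial length would give a constant error for $T=d^{\Omega(1)}$. Hence any proof that $d^{o(1)}$ examples suffice at constant accuracy and bounded information would rule out such codes, whose existence is a long-standing open question (see [17]).

## References

[1] S. Lu, L.-M. Duan and D.-L. Deng, "Quantum adversarial machine learning," *Phys. Rev. Research* 2, 033212, 2020.

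[2] L. Banchi, J. Pereira and S. Pirandola, "Generalization in quantum machine learning: A quantum information standpoint," *PRX Quantum* 2, 040321, 2021.

[3] P. Georgiou, S. T. Jose and O. Simeone, "Adversarial quantum machine learning: An information-theoretic generalization analysis," arXiv:2402.00176, 2024.

[4] P. Georgiou, A. M. Thomas, S. T. Jose and O. Simeone, "On the generalization of adversarially trained quantum classifiers," arXiv:2504.17690, 2025.

[5] L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar and A. Madry, "Adversarially robust generalization requires more data," *NeurIPS*, 2018.

[6] D. Yin, K. Ramchandran and P. Bartlett, "Rademacher complexity for adversarially robust generalization," *ICML*, 2019.

[7] O. Montasser, S. Hanneke and N. Srebro, "VC classes are adversarially robustly learnable, but only improperly," *COLT*, 2019.

[8] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, "Stochastic convex optimization," *COLT*, 2009.

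[9] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," arXiv:1608.04414, 2016.

[10] T. Burla and R. Livni, "All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension," arXiv:2602.08350, 2026.

[11] J. Briët, A. Naor and O. Regev, "Locally decodable codes and the failure of cotype for projective tensor products," *Electron. Res. Announc. Math. Sci.* 19, 2012.

[12] J. Briët, Z. Dvir and S. Gopi, "Outlaw distributions and locally decodable codes," *ITCS*, 2017.

[13] E. Verbin and W. Yu, "The streaming complexity of cycle counting, sorting by reversals, and other problems," *SODA*, 2011.

[14] Y. Li and D. P. Woodruff, "On approximating functions of the singular values in a stream," *STOC*, 2016.

[15] S. A. Cook, "A taxonomy of problems with fast parallel algorithms," *Information and Control* 64, 1985.

[16] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," *STOC*, 2000.

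[17] M. Ball, V. Podolskii and M. Prior, "Quasipolynomial-size private simultaneous messages, improved PIR and LDC," arXiv:2612.15483, 2026.

[18] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014.

## Appendix A: Proof of Lemma 1

(a) Let $q$ be a large power of two. Put $m=\lfloor q^\alpha/2\rfloor\ge2$ and $h=\lfloor q/m\rfloor\ge q^{1-\alpha}$, and fix $D\subset\mathbb F_q$ of size $h$. Set $N=q^m$ and $k=h^m\ge N^{1-\alpha}$. Note that $\log_2N\ge m\ge q^\alpha/4$.

View a message as a function $z:D^m\to\{0,1\}$, and extend it to a polynomial $f_z$ over $\mathbb F_q$ of degree less than $h$ in each variable. Let $C(z)_y=\pi(f_z(y))$ for $y\in\mathbb F_q^m$, where $\pi:\mathbb F_q\to\mathbb F_2$ is $\mathbb F_2$-linear with $\pi(1)=1$.

The total degree of $f_z$ is at most $m(h-1)\le q-2$, so $f_z$ sums to zero on every line. The lines through $j\in D^m$, with $j$ removed, therefore form $(N-1)/(q-1)\ge N/q$ disjoint decoding sets. Extending one variable at a time computes $C$ with $O(mNh\log^2q)$ gates.

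(b) Theorem 3 of [17] provides binary linear codes with $\log\log N=O((\log\log k)^3)$ and a three-query decoder that succeeds with probability at least $1-3\delta$ when a fraction $\delta$ of the bits is corrupted.

Fix $j$, and take a maximal family of disjoint sets of size at most three whose parities equal $z_j$ identically. Suppose that it covers at most $N/10$ coordinates, and overwrite these by zero. By maximality, the linear form $z_j$ is not in the span of any three remaining coordinates. For uniform $z$, every transcript of the decoder is then equally likely under $z_j=0$ and $z_j=1$. This contradicts the success probability $7/10$.

The family thus has at least $N/30$ sets. Append $N$ zero coordinates and add a different one to each set. This gives $q=4$ and $\mu=1/60$. A linear encoder has size $O(N^2)$. ∎

## Appendix B: Proof of Lemma 2

We define $S_j$ block by block. If $i$ lies in no set of $\mathcal E_j$, let $S_j$ act as $\mathsf Z$ on $|i\rangle\otimes\mathbb C^2$. On this block $A_{j,z}=0$.

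For $E=\{i_1,\dots,i_r\}\in\mathcal E_j$, choose signs $s_1,\dots,s_r$ with product $(-1)^{r+1}$. With indices modulo $r$, set
$$S_j|i_l,1\rangle=s_l|i_{l+1},0\rangle,\qquad S_j|i_{l+1},0\rangle=s_l|i_l,1\rangle.$$
This defines a reflection. Let $\mathcal V_b={\rm span}\{|i_l,b\rangle\}_l$ and $W=-S_jH_z$, so that $A_{j,z}=-(W+W^\dagger)/2$.

On $\mathcal V_0$, the operator $W$ is a signed cyclic shift whose signs multiply to $-(-1)^{z_j}$. Its characteristic polynomial is therefore $\xi^r+(-1)^{z_j}$, and its trace vanishes because $r\ge2$. Since $H_zWH_z=W^\dagger$ and $H_z\mathcal V_0=\mathcal V_1$, the eigenvalues on $\mathcal V_1$ are the complex conjugates. Hence ${\rm Tr}A_{j,z}=0$.

If $z_j=0$, all these eigenvalues are $r$-th roots of $-1$. Their real parts are at most $\cos(\pi/r)\le\kappa$, which proves (a).

If $z_j=1$, there is a unit vector $v\in\mathcal V_0$ with $Wv=v$, that is, $S_jv=-H_zv$. The unit vector
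$$u=(v-H_zv)/\sqrt2=(v+S_jv)/\sqrt2$$
satisfies $S_ju=u$ and $H_zu=-u$. Different sets $E$ give orthogonal vectors, which proves (b). ∎

## Appendix C: Proof of Theorem 2

### A. The embedding

Let $a=1-\Delta_0$ and $b=\epsilon_0$. Since $|a-b|<1<a+b$,
$$t=\frac{a^2+b^2-1}{2ab}\in(-1,1).$$
Put $\kappa'=\max\{\kappa,-t\}$ and $\theta=(t+\kappa')/(1+\kappa')\in[0,1)$. Then
$$\theta-(1-\theta)\kappa'=t,\qquad1-\theta\ge\frac{1-t}2,\qquad1-\kappa'\ge\frac{1+t}{q^2}.$$
On $\mathcal K\otimes\mathbb C^2$, define the reflections
$$\tilde S_j=\sqrt{1-\theta}\,S_j\otimes\mathsf Z+\sqrt\theta\,I\otimes\mathsf X,\qquad\tilde H_z=\sqrt{1-\theta}\,H_z\otimes\mathsf Z+\sqrt\theta\,I\otimes\mathsf X.$$
Half their anticommutator is $\tilde A=(1-\theta)A_{j,z}\otimes I+\theta I$.

Let $x=(j,c)$ be uniform on $[k]\times\{1,2\}$, with label $c$, and set
$$\rho(j,c)=\frac{I+(-1)^ca\tilde S_j}{d},\qquad\Pi^z_c=\frac{I+(-1)^c\tilde H_z}{2}.\tag{2}$$
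The smallest eigenvalue of each state is $\Delta_0/d$. The mean of $\rho^2$ is $(1+a^2)I/d^2$, so $I_2(X:Q)=\log_2(1+a^2)\le1$. The non-adversarial loss of $\Pi^z$ equals $(1-a\theta)/2$ on every input.

### B. The adversarial loss

Conjugation by $I\otimes\mathsf Y$ negates both reflections. The adversarial loss is therefore the same for both labels, and we take $c=2$. Put
$$\ell_0=\frac{1-a\theta+b}{2},\qquad\lambda_0=\rho-\frac bd\tilde H_z=\frac{I+B}{d},\qquad B=a\tilde S_j-b\tilde H_z.$$
The matrix $\lambda_0$ has unit trace and satisfies $\|\lambda_0-\rho\|_p=\epsilon$.

Let $\lambda$ be any admissible state, and let $D=\lambda-\rho$. Since $p\ge2$, we have $\|D\|_2\le d^{1/2-1/p}\epsilon=b/\sqrt d$. Thus
$$\|\lambda-\lambda_0\|_2^2=\|D\|_2^2+\frac{b^2}d+\frac{2b}d{\rm Tr}(\tilde H_zD)\le\frac{2b}d\big(b+{\rm Tr}(\tilde H_zD)\big),$$
and consequently
$$1-{\rm Tr}(\Pi_2^z\lambda)=\frac{1-a\theta-{\rm Tr}(\tilde H_zD)}2\le\ell_0-\frac d{4b}\|\lambda-\lambda_0\|_2^2.\tag{3}$$
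Observe also that $B^2=I+2ab(tI-\tilde A)$.

If $z_j=0$, Lemma 2 gives $\tilde A\ge tI$. Then $B^2\le I$, so $\lambda_0$ is a state, and the adversarial loss equals $\ell_0$.

If $z_j=1$, take a vector $u$ from Lemma 2(b). On $u\otimes\mathbb C^2$, the operator $B$ acts as $\sqrt{1-\theta}\,(a+b)\mathsf Z+\sqrt\theta\,(a-b)\mathsf X$. Its eigenvalues there are $\pm\chi$, where
$$\chi^2=1+2ab(1-\theta)(1-\kappa').$$
As $\chi\le2$, we obtain $\chi-1\ge ab(1-t^2)/(3q^2)$. The matrix $\lambda_0$ has at least $\mu d/4$ eigenvalues equal to $-(\chi-1)/d$. Every $\lambda\ge0$ therefore satisfies $\|\lambda-\lambda_0\|_2^2\ge\mu(\chi-1)^2/(4d)$. By (3), the adversarial loss is $\ell_0-g_j$ with
$$g_j\ge\frac{a^2b(1-t^2)^2}{144}\cdot\frac{\mu}{q^4}=:\frac{2c_0\mu}{q^4}.\tag{4}$$

### C. The generalization error

Let $T_j$ be the number of training examples with index $j$, and choose $z_j=1$ exactly when $T_j\ge1$. Since $1/k\le1/(2T)$,
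$$\mathcal G_{p,\epsilon}(\Pi^z,\mathcal T)=\sum_{j:T_j\ge1}\Big(\frac{T_j}T-\frac1k\Big)g_j\ge\sum_{j:T_j\ge1}\frac{T_j}{2T}\,g_j\ge\frac{c_0\mu}{q^4}.\qquad∎$$

## Appendix D: Proof of Theorem 3

Put $\eta=\epsilon/2\le1/2$. For a vector $v$, write $[v]=|v\rangle\langle v|$. For $0\le E\le I$, let
$$V(E,\rho)=\min\{{\rm Tr}(E\lambda):\lambda\text{ a state},\ \|\lambda-\rho\|_1\le2\eta\},$$
so that $\ell_{1,\epsilon}(\Pi,\rho,c)=1-V(\Pi_c,\rho)$. We use two standard properties of the trace distance.

- (P1) A state $\lambda$ is admissible if $\rho-\lambda\le B$ for some $B\ge0$ with ${\rm Tr}B\le\eta$.
- (P2) $V(E,\rho)\ge{\rm Tr}(E\rho)-\eta$. Applied to the support projector of $\rho$, this gives $V(E,\rho)\ge(1-\eta)/2$ whenever $2E$ dominates that projector.

The Hilbert space is the orthogonal sum of a register $\mathcal C$ and the span of six orthonormal *anchors* $h_c,m_c$, where $c\in\{1,2,3\}$ is read modulo $3$. Let $\omega_c=([h_{c+1}]+[h_{c-1}])/2$.

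### A. Inputs that impose a matrix inequality

For a projector $R$ of rank $r\ge1$ on $\mathcal C$, define
$$\rho_R=(1-\eta)[m_2]+\eta R/r.$$
The next lemma shows that this state penalizes any violation of the inequality $F\ge R/2$, where $F$ is the compression of $E$ to $\mathcal C$.

**Lemma 3.** *Suppose that $\langle m_2|E|m_2\rangle=1/2$ and ${\rm Tr}(E\omega_1)=0$. Let $w_1,\dots,w_l\in\mathcal C$ be such that the vectors $Rw_i$ are orthonormal, $\|w_i\|^2\le b$, and $\langle w_i|E|w_i\rangle\le1/2-\nu$, where $0<\nu\le1/2$. Then*
$$V(E,\rho_R)\le\frac{1-\eta}2-\frac{\eta\,l\,\nu^2}{4br}.$$

*Proof.* Write $w_i=u_i+\xi_i$ with $u_i=Rw_i$. Put $t=\nu/(2b)\le1/4$ and $a_i=u_i-t\xi_i/(1-t)$. Expanding gives
$$(1-t)[a_i]-[u_i]+t[w_i]=\frac t{1-t}[\xi_i]\ge0,$$
$$(1-t)\|a_i\|^2\le1-t+2t^2b=1-t(1-\nu).$$
Let $y=\eta lt(1-\nu)/r$, which is at most $1-\eta$, and consider
$$\lambda=(1-\eta-y)[m_2]+\frac{\eta t}r\sum_i[w_i]+y'\omega_1,$$
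where $y'$ makes the trace one. Since $y'\ge\eta-\eta tb\ge0$, this is a state. Moreover,
$$\rho_R-\lambda\le y[m_2]+\frac\eta r\Big(R-\sum_i[u_i]+(1-t)\sum_i[a_i]\Big).$$
The right side is positive semidefinite with trace at most $\eta$, so $\lambda$ is admissible by (P1). Finally,
$${\rm Tr}(E\lambda)\le\frac{1-\eta-y}2+\frac{\eta lt}r\Big(\frac12-\nu\Big)=\frac{1-\eta}2-\frac{\eta lt\nu}{2r}.\qquad∎$$

### B. The construction

*The graph.* Build a circuit of NOR gates, with fan-in and fan-out at most two, that computes from $z$ the $N$ bits $C(z)_i$, their $N$ complements, and $2N$ copies of the constant $0$, all at distinct gates. Larger fan-out is simulated by trees of double negations, and a gate without inputs has value $1$. The size is $O(s+N)$.

Let $\Gamma$ be the graph whose vertices are an extra vertex $v_0$, the inputs $v_1,\dots,v_k$, and the gates in topological order. Its edges are the wires. Give each isolated vertex a new neighbor, placed last in the order. The degrees are at most four, so the edges split into at most seven nonempty matchings.

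For $J\subseteq[k]$, let $\Gamma_J$ be $\Gamma$ with the additional edges $v_0v_j$, $j\in J$. Scan its vertices in order, and *select* a vertex if none of its earlier neighbors is selected. Then $v_0$ is selected, and $v_j$ is selected exactly when $j\notin J$. A gate is selected exactly when it has value $1$ on the message
$$z_j=\mathbb 1\{j\notin J\}.\tag{5}$$

*The register.* Let $\mathcal C$ have an orthonormal basis $\{e_v\}$ indexed by the vertices. Identify the gate computing $C(z)_i$ with $|i\rangle|+\rangle\in\mathcal K$, and the gate computing its complement with $|i\rangle|-\rangle$. The selected vertices in $\mathcal K$ then span the $(-1)$-eigenspace of $H_z$. The $2N$ constant-zero gates span a second copy of $\mathcal K$, in which we denote the copy of $u$ by $u'$.

Let $\Theta_J$ project onto all selected vertices, and put
$$F_J=I-\tfrac23\Theta_J,\qquad F_J^{-1}=I+2\Theta_J.$$

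*The projectors.* Each matching and each sign $\pm$ define a *wire projector*, onto the span of the vectors $(e_v\pm e_w)/\sqrt2$ with $vw$ in the matching. There are at most $14$ of these.

Let $\theta=1/(1+\kappa)\in[1/2,1]$, and write $\bar u=\sqrt\theta\,u+\sqrt{1-\theta}\,u'$. For $j\in[k]$, the *test projector* $R_j$ projects onto the span of $(e_{v_0}+e_{v_j})/\sqrt2$ and all $\bar u$ with $S_ju=u$. Its rank is $N+1$.

For invertible $F\ge0$ and a projector $R$, we have
$$F\ge R/2\iff RF^{-1}R\le2R,\tag{6}$$
since both say that $\|F^{-1/2}R\|_\infty^2\le2$. Thus $F_J\ge R/2$ is equivalent to $R\Theta_JR\le R/2$.

This holds for every wire projector, because the selected vertices are independent. It also holds for $R_j$ when $j\in J$. Indeed, $v_j$ is then not selected and $z_j=0$, so for a unit vector $u=S_ju$, Lemma 2(a) gives
$$\langle\bar u|\Theta_J|\bar u\rangle=\theta\,\frac{1-\langle u|A_{j,z}|u\rangle}2\le\frac12.$$
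In both cases, vectors supported on disjoint sets of vertices have no cross terms, as $\Theta_J$ is diagonal.

*The data.* For a small constant $\beta=\beta(\eta)\in(0,10^{-3}]$, the inputs are as follows.

| Input | State | Label | Probability |
|---|---|---|---|
| pure anchor $c$ | $[h_c]$ | $c$ | $1/4-\beta\,\mathbb 1\{c=1\}$ |
| mixed anchor $c$ | $([m_{c+1}]+[m_{c-1}])/2$ | $c$ | $1/12$ |
| wire $R$ | $\rho_R$ | $1$ | $\beta/2$ in total, split equally |
| test $j$ | $\rho_{R_j}$ | $1$ | $\beta/(2k)$ |

We make one modification. The state of pure anchor $2$ is replaced by
$$(1-\zeta)[h_2]+\textstyle\sum_v\zeta_v[e_v],\qquad\zeta=\sum_v\zeta_v\le1/2,$$
with positive weights $\zeta_v$ chosen in part E. The classes are equiprobable, and $4N\le d=O(s+N)$.

The map $A\mapsto{\rm Tr}\sqrt A$ is monotone and subadditive on positive semidefinite matrices. The anchor inputs thus contribute at most $3/2+3/\sqrt{12}$ to $2^{I_2(X:Q)/2}$, and the wires contribute at most $\sqrt{7\beta}$. All test projectors are supported in one subspace of dimension $4N+k+1\le5(N+1)$, so the tests contribute at most $6\sqrt{\beta/2}$. The sum is less than $2^{3/2}$, which gives $I_2(X:Q)\le3$.

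### C. The leading part of the objective

Let $f$ be a probability vector on the inputs. Write $f_c^h$ and $f_c^m$ for the weights of the pure and mixed anchors, and $f^R$ for the total weight of the wires and tests. Call $f$ *typical* if the six anchor weights are within $\beta$ of their probabilities and every wire has positive weight. In that case $f^R\le7\beta$. By Hoeffding's inequality and a union bound, the empirical distribution is typical except with probability at most
$$12e^{-2\beta^2T}+14e^{-\beta T/28}.\tag{7}$$

Let $W_f(\Pi)=\sum_xf(x)V(\Pi_{c(x)},\rho(x))$, which is one minus the adversarial risk under $f$. Let $\overline W_f$ be the same sum with the value for pure anchor $c$ replaced by
$$(1-\eta)\langle h_c|\Pi_c|h_c\rangle+\eta{\rm Tr}(\Pi_c\omega_c).$$
The function $\overline W_f$ is continuous and does not depend on the weights $\zeta_v$. Define also
$$\phi_v(\Pi)=f_2^h\big(\langle e_v|\Pi_2|e_v\rangle-\langle h_2|\Pi_2|h_2\rangle\big).$$
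The attack that moves mass $\eta$ from $[h_c]$ to $\omega_c$ shows that
$$W_f\le\overline W_f+\textstyle\sum_v\zeta_v\phi_v.\tag{8}$$

For $0\le F\le I$ on $\mathcal C$, let $\Pi(F)$ be the POVM
$$\Pi(F)_c=[h_c]+\tfrac12([m_{c+1}]+[m_{c-1}])+\mathbb 1\{c=1\}F+\mathbb 1\{c=2\}(I_{\mathcal C}-F).$$
By (P2), equality holds in (8) at every $\Pi(F)$. Call $F$ *feasible for $f$* if $F\ge R/2$ for every wire or test projector $R$ of positive weight.

**Lemma 4.** *If $\beta$ is small enough in terms of $\eta$, the following hold for every typical $f$.*

*(a) If $F$ is feasible, then $\Pi(F)$ maximizes $\overline W_f$ over $\mathcal M$.*

*(b) Every maximizer $\Pi$ has the same diagonal entries on the six anchors as $\Pi(I)$, and the compression of $\Pi_1$ to $\mathcal C$ is feasible.*

*Proof.* Attack $\rho_R$ by replacing $\eta R/r$ with $\eta\omega_1$. Attack mixed anchor $c$ by moving mass $\eta t_c$ from $[m_{c+1}]$ and mass $\eta(1-t_c)$ from $[m_{c-1}]$ to $\omega_c$, where $t_c\in[0,1]$. This gives
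$$\overline W_f(\Pi)\le\textstyle\sum_c{\rm Tr}(\Pi_c\Lambda_c),\tag{9}$$
where $\Lambda_c$ is diagonal and supported on the anchors. Its entries are

- $(1-\eta)f_c^h$ on $h_c$, which is at least $1/8-O(\beta)$;
- $\eta/2$ times the weight of class $c$ on each of $h_{c\pm1}$, which is at most $1/12+O(\beta)$;
- $f_c^m(1/2-\eta t_c)+\mathbb 1\{c=1\}(1-\eta)f^R$ on $m_{c+1}$;
- $f_c^m(1/2-\eta(1-t_c))$ on $m_{c-1}$, and zero on $m_c$.

We choose the $t_c$ so that $\Lambda_c$ and $\Lambda_{c-1}$ agree on $m_{c+1}$ for each $c$. At $\beta=0$ these three linear equations read $t_c+t_{c-1}=1$. This system is nonsingular, with solution $t_c=1/2$. For small $\beta$, every typical $f$ therefore admits a solution in $(0,1)^3$, and the common entries are positive.

With this choice, the right side of (9) is maximal exactly when
$$\langle h_c|\Pi_c|h_c\rangle=1\quad\text{and}\quad\langle m_c|\Pi_c|m_c\rangle=0\qquad\text{for all }c.\tag{10}$$
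For feasible $F$, the POVM $\Pi(F)$ satisfies (10). Each attack above has value $(1-\eta)/2$ against it, and by (P2) this is optimal on every input of positive weight. Hence (9) is an equality, which proves (a).

Since $F=I$ is feasible, every maximizer satisfies (10) and makes (9) an equality. In particular, the attack on mixed anchor $c$ is optimal at an interior value of $t_c$. It follows that $\Pi_c$ has the same diagonal entry $y_c$ on $m_{c+1}$ and $m_{c-1}$. By (10), $y_{c+1}+y_{c-1}=1$ for all $c$, so $y_c=1/2$.

Equality in (9) also gives $V(\Pi_1,\rho_R)=(1-\eta)/2$ for each $R$ of positive weight. If the compression of $\Pi_1$ did not dominate $R/2$, there would be $w\in\mathcal C$ with $\|Rw\|=1$ and $\langle w|\Pi_1|w\rangle<1/2$. This contradicts Lemma 3. ∎

### D. Lexicographic maximizers overfit

Let $f$ be a typical empirical distribution of a training set of size at most $k/2$, and let $J$ be the set of tests that occur in it. Maximize $\overline W_f$ first, and then the functions $\phi_v$ one after another in the vertex order. We claim that $\Pi(F_J)$ is such a lexicographic maximizer, and that for every such maximizer the compression $F$ of $\Pi_1$ equals $F_J$.

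By part B and Lemma 4, $\Pi(F_J)$ maximizes $\overline W_f$. Among the maximizers of $\overline W_f$, maximizing $\phi_v$ means maximizing $\langle e_v|\Pi_2|e_v\rangle$, which is at most $1-F_{vv}$.

The wire projectors together span $\mathcal C$, so a feasible $F$ is invertible. Put $G=F^{-1}\ge I$. Applying (6) to both signs of an edge $vw$ of $\Gamma$ gives $G_{vv}+G_{ww}\le4$. Every vertex lies on an edge, so $G_{vv}\le3$. By Cauchy–Schwarz,
$$F_{vv}\ge1/G_{vv}\ge1/3,\qquad\text{and }F_{vv}=1/3\text{ only if }Fe_v=e_v/3.\tag{11}$$

Suppose inductively that $\Pi(F_J)$ has survived all steps before $v$, and that every survivor satisfies $Fe_w=F_Je_w$ for all earlier vertices $w$.

- If $v$ is selected, (11) gives $\langle e_v|\Pi_2|e_v\rangle\le2/3$. The POVM $\Pi(F_J)$ attains this value, and attaining it forces $Fe_v=e_v/3$.
- If $v$ is not selected, it has an earlier selected neighbor $w$ in $\Gamma_J$, and $Ge_w=3e_w$. The vector $(e_v+e_w)/\sqrt2$ lies in the range of a projector of positive weight, so (6) gives $(G_{vv}+3)/2\le2$. Since $G\ge I$, this forces $Fe_v=e_v$. Thus $\langle e_v|\Pi_2|e_v\rangle=0$ for all survivors.

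This proves the claim.

We next evaluate a lexicographic maximizer $\Pi$ on an unseen test $j\notin J$. By (5), $z_j=1$. For each vector $u$ from Lemma 2(b), we have $\Theta_J\bar u=\sqrt\theta\,u$ and $R_ju=\sqrt\theta\,\bar u$. The vector $w=F_J^{-1}\bar u/(1+2\theta)$ therefore satisfies
$$R_jw=\bar u,\qquad\|w\|^2\le\frac94,\qquad\langle w|F_J|w\rangle=\frac{1+\kappa}{3+\kappa}\le\frac12-\frac1{4q^2}.$$
Lemma 3, with $l/r\ge\mu/2$, gives
$$V(\Pi_1,\rho_{R_j})\le\frac{1-\eta}2-\frac{\eta\mu}{288\,q^4}.$$

The POVM $\Pi(I)$ has value $(1-\eta)/2$ on every mixed anchor, wire and test. By Lemma 4(b) and the attacks in its proof, no term of $\overline W_P(\Pi)$ exceeds the corresponding term for $\Pi(I)$. The unseen tests have total probability at least $\beta/4$. Hence
$$\overline W_P(\Pi)\le\overline W_P(\Pi(I))-3\gamma,\qquad\gamma=\frac{\beta\eta\mu}{3456\,q^4}.$$
All lexicographic maximizers thus lie in the relatively open set
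$$\mathcal O=\{\Pi\in\mathcal M:\overline W_P(\Pi)<\overline W_P(\Pi(I))-2\gamma\}.$$

### E. Choice of the weights

List the objectives of part D as $\phi_{(0)}=\overline W_f,\phi_{(1)},\dots,\phi_{(M)}$, and write $\Pi^f=\Pi(F_J)$. Let $\mathcal M_i$ be the compact set of lexicographic maximizers of $\phi_{(0)},\dots,\phi_{(i-1)}$, with $\mathcal M_0=\mathcal M$. By downward induction we construct functions $\psi_i$ such that
$$\Pi\in\mathcal M_i\ \text{ and }\ \psi_i(\Pi)\ge\psi_i(\Pi^f)\quad\Longrightarrow\quad\Pi\in\mathcal O.\tag{12}$$

For $i=M$, take $\psi_M=\phi_{(M)}$. Given $\psi_{i+1}$, put $\psi_i=\phi_{(i)}+\tau\psi_{i+1}$ with $\tau>0$. Suppose that (12) fails along a sequence $\tau\to0$, at points $\Pi_\tau\in\mathcal M_i\setminus\mathcal O$. Since $\Pi^f$ maximizes $\phi_{(i)}$ on $\mathcal M_i$, we obtain
$$\psi_{i+1}(\Pi_\tau)\ge\psi_{i+1}(\Pi^f),\qquad\phi_{(i)}(\Pi_\tau)\to\phi_{(i)}(\Pi^f).$$
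A limit point then lies in $\mathcal M_{i+1}\setminus\mathcal O$ and violates (12) for $i+1$. So every sufficiently small $\tau$ works.

Only finitely many $f$ arise from training sets of size at most $k/2$. At each step we can therefore use one value of $\tau$ for all of them. This yields
$$\psi_0=\overline W_f+\textstyle\sum_v\zeta_v\phi_v,$$
with positive weights independent of $f$. Taking the last $\tau$ small enough ensures $\zeta\le\gamma/2$. This completes the definition of the embedding.

Finally, let $\widehat\Pi$ minimize the adversarial training risk, and suppose that $f$ is typical. By (8) and its equality case,
$$\psi_0(\widehat\Pi)\ge W_f(\widehat\Pi)\ge W_f(\Pi^f)=\psi_0(\Pi^f),$$
so $\widehat\Pi\in\mathcal O$. Applying (8) with $P$ in place of $f$, and using $|\phi_v|\le1$, we get
$$L_{1,\epsilon}(\widehat\Pi)-L_{1,\epsilon}(\Pi(I))=W_P(\Pi(I))-W_P(\widehat\Pi)\ge2\gamma-2\zeta\ge\gamma.$$
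Together with (7), this proves the theorem with $c_1=\min\{2\beta^2,\ \beta\eta/3456\}$. ∎

## Appendix E: Proof of Theorem 4

Dephasing in the common basis fixes $\rho(x)$ and contracts every Schatten norm. Against a diagonal POVM, the adversary may therefore use diagonal states. A POVM and its dephased version agree on such states, so dephasing a POVM never increases its adversarial loss. This proves the first claim.

Identify diagonal states with probability vectors, and write $\rho(A)=\sum_{i\in A}\rho_i$. Let $v_\rho(A)$ be the largest value of $\lambda(A)$ over admissible $\lambda$. Then
$$v_\rho(A)=\min\{\rho(A)+b(A),\ 1-\rho'([d]\setminus A)\},\tag{13}$$
where

- for $p=1$, $b(A)=\min\{1,\epsilon/2\}\,\mathbb 1\{A\ne\emptyset\}$ and $\rho'=0$;
- for $p=\infty$, $b(A)=\min\{1,\epsilon|A|\}$ and $\rho_i'=\max\{\rho_i-\epsilon,0\}$.

For any ordering of the coordinates, one attack attains (13) on all initial segments at once. For $p=1$, it moves mass from the last coordinates to the first. For $p=\infty$, it starts from $\rho'$ and raises the coordinates in order up to $\rho_i+\epsilon$, until the total mass is one. Hence, for diagonal $\Pi$,
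$$\ell_{p,\epsilon}(\Pi,\rho,c)=\int_0^1v_\rho\big(\{i:1-(\Pi_c)_{ii}>t\}\big)\,dt.$$

Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. The Rademacher complexity $\mathcal R$ of the adversarial loss on $\mathcal M_{\rm diag}$ then satisfies
$$T\,\mathcal R\le\sum_{c=1}^K\mathbb E\max_{A\subseteq[d]}\sum_{l:c_l=c}\sigma_l\,v_{\rho(x_l)}(A).$$
By the identity $\min\{y,y'\}=(y+y'-|y-y'|)/2$ and the contraction lemma [18, Ch. 26], each expectation is at most the sum of the corresponding expectations for the two arguments of (13). Since $0\le b(A)\le1$ and $0\le\rho'\le\rho$, bounding each coordinate by its second moment gives
$$T\,\mathcal R\le\sum_c\Big(\sqrt{TP(c)}+2\sum_i\sqrt{T\,\mathbb E[\rho_i(x)^2\,\mathbb 1\{\text{label}=c\}]}\Big)\le\sqrt{KT}\,\big(1+2\cdot2^{I_2(X:Q)/2}\big).$$
The last step is Cauchy–Schwarz over $c$. As $I_2(X:Q)\ge0$, we conclude that $\mathcal R\le3\sqrt{2^{I_2(X:Q)}K/T}$. For a loss with values in $[0,1]$, the uniform deviation is at most $2\mathcal R+\sqrt{2\log(2/\delta)/T}$ with probability at least $1-\delta$ [18, Ch. 26], which completes the proof. ∎
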